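# The Exact Worst-Case Error of Minimum Mean Estimation, and the True Error of K-Medoids

Claude

*Autonomous unpublished manuscript*

## Abstract

K-medoids chooses, among $m$ candidates, the one with the least average distance to $n$ sample points. Babu, Agarwal, Babu and Chandrasekaran named this step minimum mean estimation (MME). They bounded its expected relative error by $O(m^{1/3}/n^{2/3})$ when the kurtosis is at most $\kappa$ and the variance grows as a power $\beta<4/3$ of the mean. We determine the worst-case error in their model, including its leading constant. As $m\to\infty$ with $m=o(n^3)$, it equals
$$(1+o(1))\,\rho\left[\frac{4\log^2m}{n^2}+\frac{27}{64}\,\frac{(\kappa-1)m}{n^3}\right]^{1/4},$$
where $\rho$ is the largest coefficient of variation. This holds for $\beta\le3/2$, and for larger $\beta$ the worst case is infinite. We prove the analogous formula for every moment order above two.

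For nonnegative data, such as distances, the error is $(1+o(1))\rho\sqrt{2\log m/n}$ for all $\beta<2$, with no kurtosis assumption, and no estimator does better. Our bounds allow the candidates to share a sample. We also bound the generalization gap of PAM.

## 1 Introduction

K-medoids [15] clusters data using only a dissimilarity, which need not satisfy the triangle inequality. Its output is usually compared with the best medoid of the sample. Babu et al. [2] compared it with the best medoid of the underlying distribution. They split this true error in two: the candidates may all be poor, and noise may hide the best candidate. The second part is the MME error.

Their main result [2, Theorems 4 and 5] bounds the expected MME error by $Cm^{1/3}/n^{2/3}$ in the range $\sqrt m\lesssim n\lesssim m^2/\log^3m$. They give no lower bound, and they suspect that the estimator can diverge when $\beta>2$.

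Our contributions are:

- The exact asymptotic worst-case error in their model, and matching upper and lower bounds for all $m$ and $n$ (Theorem 1).
- The minimax error for nonnegative data. The sample size needed for tolerance $\varepsilon$ falls from $m^{1/2}/\varepsilon^{3/2}$ to $\log m/\varepsilon^2$ (Theorem 2).
- The exact divergence thresholds in $\beta$ in both settings.
- A true error bound when the candidates come from the sample that evaluates them, as in PAM (Theorem 3).

Sections 3.4 and 4.1 compare these results with earlier work. The proofs are in the appendices.

## 2 Problem Formulation

We use the model of [2]. Fix $\alpha,\gamma>0$, $\beta\ge0$ and $k\ge-\alpha\gamma^\beta$. The *power-variance function* is
$$\sigma^2(\mu)=\alpha\mu^\beta+k,\qquad\mu\ge\gamma .$$
We exclude the trivial case $\sigma\equiv0$. For $\beta<2$, put $\rho=\max_{\mu\ge\gamma}\sigma(\mu)/\mu$.

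**Definition 1 (MME).** An *instance* is a random vector $(E_1,\dots,E_m)$, $m\ge2$, with finite means $\mu_i\ge\gamma$. Its coordinates are called *arms*. We observe $n$ independent copies $(E_{1j},\dots,E_{mj})$ of the vector. An estimator $\hat\imath$ of the arm with least mean has expected error
$$\mathrm{err}=\mathbb E\,\frac{\mu_{\hat\imath}-\min_i\mu_i}{\min_i\mu_i}.$$
The *standard estimator* minimizes the sample mean $\hat\mu_i$, with ties broken arbitrarily.

In [2] the arms are independent. Here they may be dependent, as they are when all candidates are evaluated on one sample.

**Definition 2 (Worst-case errors).** Fix $q>2$ and $\kappa>1$.

- $\mathcal M_q$ is the class of instances with $\operatorname{Var}E_i=\sigma^2(\mu_i)$ and $\mathbb E|E_i-\mu_i|^q\le\kappa\,\sigma^q(\mu_i)$.
- $\mathcal M_+$ is the class of instances with $E_i\ge0$ and $\operatorname{Var}E_i\le\sigma^2(\mu_i)$.

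Let $W_q(m,n)$ and $W_+(m,n)$ be the suprema of the error of the standard estimator over these classes. Let $W_+^*(m,n)$ be the infimum, over all possibly randomized estimators, of the supremum over instances in $\mathcal M_+$ with independent arms. Clearly $W_+^*\le W_+$.

The instances treated in [2] lie in $\mathcal M_4$. Constants $c,C>0$, including those implicit in $\asymp$, depend only on $\alpha,\beta,\gamma,k$ and, for $\mathcal M_q$, on $q,\kappa$.

**Definition 3 (K-medoid errors [2]).** Let $X$ be a random point in a space with a measurable dissimilarity $d\ge0$ such that $d(x,x)=0$. For a $K$-tuple $\bar x$, set
$$\Delta(X,\bar x)=\min_l d(X,\bar x[l]),\qquad \mathrm{Ecc}(\bar x)=\mathbb E\,\Delta(X,\bar x).$$
Write $\widehat{\mathrm{Ecc}}(\bar x,T)$ for the average of $\Delta(\cdot,\bar x)$ over a sample $T$. Given a candidate set $S$, let $\hat\nu$ minimize $\mathrm{Ecc}$ over $S$, and let $\hat{\hat\nu}$ minimize $\widehat{\mathrm{Ecc}}$. Assuming $\mathbb E\,\mathrm{Ecc}(\hat\nu)<\infty$, define
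$$1+\mathrm{err}_1=\frac{\mathbb E\,\mathrm{Ecc}(\hat{\hat\nu})}{\mathbb E\,\mathrm{Ecc}(\hat\nu)},\qquad 1+\mathrm{err}_2=\frac{\mathbb E\,\mathrm{Ecc}(\hat\nu)}{\inf\mathrm{Ecc}}.$$
The *true error* $\mathrm{err}_3$ is given by $1+\mathrm{err}_3=(1+\mathrm{err}_1)(1+\mathrm{err}_2)$.

We call the space *compatible* if every tuple satisfies $\gamma\le\mathrm{Ecc}(\bar x)<\infty$ and $\operatorname{Var}\Delta(X,\bar x)\le\sigma^2(\mathrm{Ecc}(\bar x))$.

## 3 Results on MME Errors

This section gives the worst-case error first under a moment bound, and then for distances.

### 3.1 Error Bounds under a Moment Condition

**Theorem 1 (Exact worst-case error).**

(a) *Let $\beta\le2-2/q$. As $m\to\infty$ and $m/n^{q-1}\to0$,*
$$W_q(m,n)=(1+o(1))\,\rho\left[\Big(\frac{2\log m}{n}\Big)^{q/2}+\Big(1-\frac1q\Big)^{q-1}\frac{(\kappa-1)m}{n^{q-1}}\right]^{1/q}.$$

(b) *Let $\beta\le2-2/q$. For all $m\ge2$ and $n\ge1$,*
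$$W_q(m,n)\asymp r+r^{2/(2-\beta)},\qquad r=\sqrt{\frac{\log m}{n}}+\frac{m^{1/q}}{n^{1-1/q}} .$$

(c) *If $\beta>2-2/q$, then $W_q(m,n)=\infty$ for all $m\ge2$ and $n\ge1$.*

*All three statements remain true if the supremum is restricted to independent arms with continuous distribution functions and one law for each mean, as in [2].*

For $q=4$, part (a) is the formula in the abstract. Its two terms balance at $m\asymp n\log^2n$, and the formula is exact through this crossover. The polynomial term $m^{1/4}/n^{3/4}$ is smaller than the bound of [2] by the factor $(mn)^{1/12}$.

### 3.2 Error Bounds for Distances

The polynomial term in Theorem 1 comes from rare, very negative observations. Distances have none.

**Theorem 2 (Minimax error for nonnegative data).**

(a) *Let $\beta<2$. As $m\to\infty$ and $(\log m)/n\to0$, both $W_+$ and $W_+^*$ equal*
$$(1+o(1))\,\rho\sqrt{2\log m/n}.$$

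(b) *For all $m\ge2$ and all $n$ with $(2-\beta)n\ge1$,*
$$W_+\asymp W_+^*\asymp\begin{cases}\sqrt{\log m/n},&\log m\le n,\\ m^{1/((2-\beta)n)},&\log m>n.\end{cases}$$

(c) *If $(2-\beta)n<1$, then $W_+=W_+^*=\infty$. In particular this holds for every $n$ when $\beta\ge2$.*

For the worst-case expected MME error, this confirms the divergence suspected in [2]. It begins at $\beta=2$ and affects every estimator.

Parts (b) of the two theorems give the sample sizes needed for error at most $\varepsilon\le1$.

| Result | Assumption | Range of $\beta$ | Order of $n$ |
|---|---|---|---|
| [2] | bounded kurtosis, independent arms, $m>m_{\min}(\varepsilon)$ | $\beta<4/3$ | $m^{1/2}/\varepsilon^{3/2}$ suffices |
| Theorem 1 | bounded kurtosis | $\beta\le3/2$, sharp | $\log m/\varepsilon^2+m^{1/3}/\varepsilon^{4/3}$, sharp for the standard estimator |
| Theorem 2 | nonnegativity | $\beta<2$, sharp | $\log m/\varepsilon^2$, sharp over all estimators |

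### 3.3 Examples

**Example 1 (Gaussian data).** For standard normal data, squared distance and $K=1$, it is shown in [2] that $\sigma^2(\mu)=4\mu-2$ and $\gamma=1$. Thus $\rho=\sqrt2$, and Theorem 2(a) bounds the error by $(2+o(1))\sqrt{\log m/n}$.

**Example 2 (Powers of a metric).** Let $d=D^p$, where $D$ is a metric and $p\ge1$. Fix a point $o$ and put $G=D(X,o)$. Suppose that $\mathbb EG^{2p}<\infty$ and $\inf\mathrm{Ecc}>0$.

For a tuple of eccentricity $\mu$, let $U$ and $u$ be its $D$-distances from $X$ and from $o$. Since $|U-u|\le G$,
$$u\le\mu^{1/p}+\|G\|_p,\qquad |U^p-u^p|\le pG(u+G)^{p-1}.$$
Hence $\operatorname{Var}U^p\le\alpha\mu^{2-2/p}+k$ for suitable $\alpha,k$. The space is compatible with $\beta=2-2/p$, so Theorem 2 covers every $p$. The restriction $\beta<4/3$ corresponds to $p<3$.

### 3.4 Related Work

The closest work is [2], from which we take the model and the split into arms with small and large gaps. For bounded outcomes, regret bounds of order $\sqrt{\log m/n}$ for the standard estimator are well known; see [18].

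If all variances have a common bound, the MME error is controlled by the largest deviation among the sample means. The Fuk–Nagaev inequality [11, 20] then gives the upper bound $O(r)$, so we claim no novelty for the upper bound in Theorem 1(b) at $\beta=0$. Basu and Kuchibhotla [3] and Chang [8] determine the worst-case expected largest deviation under an envelope moment condition, up to universal constants. These results give neither a leading constant nor a uniform bound when the variance grows with the mean.

Catoni [7] studied the worst deviations of one sample mean under a kurtosis bound. Our laws with one distant atom follow the idea of his lower bounds. The factor $\kappa-1$ also appears in the exact one-variable tail bound of Li et al. [16]. Our Lemma 3 adds a threshold to the quantile argument of Hartley and David [13] and Gumbel [12]; see [1] for $L^q$ versions. To our knowledge, the formula in Theorem 1(a), the instances attaining it, and the divergence thresholds are new.

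That nonnegative variables have light lower tails is classical [4], and one-sided control is central to Mendelson's analysis of empirical risk minimization [19]. The small-gap lower bounds in Theorem 2 use standard changes of measure. The additional work is to control the expectation over unbounded gaps and variances.

For signed data with bounded variance, robust estimators [5, 6, 7] avoid the polynomial term. Theorem 2(a) shows that they give no first-order worst-case gain for distances. Adaptive sampling [9] can remove the factor $\log m$ for bounded arms, but it lies outside the MME model.

## 4 True Error of K-Medoid Algorithms

The bound on $\mathrm{err}_1$ in [2] needs a fresh sample for each candidate. PAM instead uses one sample both to form the candidates and to evaluate them.

### 4.1 Theoretical Guarantees and Related Work

**Theorem 3.** *Consider a compatible space with $\beta<2$.*

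(a) *Suppose $S$ has $m$ tuples and is independent of the evaluation samples. These are iid samples of size $n$, either fresh for each tuple or shared. Then $\mathrm{err}_1\le W_+(m,n)$.*

(b) *There is a constant $C$ with the following property. Let $R$ be an iid sample of size $n\ge2$, and suppose $\lambda_n:=C\sqrt{K\log n/n}\le1$. Every data-dependent choice $\hat x\in R^K$, including the output of PAM, satisfies*
$$\mathbb E\,\mathrm{Ecc}(\hat x)\le(1+\lambda_n)\,\mathbb E\,\widehat{\mathrm{Ecc}}(\hat x,R).$$

(c) *In the setting of (b), exhaustive search over $R^K$ satisfies $1+\mathrm{err}_3\le(1+\lambda_n)(1+\mathrm{err}_2')$. Here $\mathrm{err}_2'$ is $\mathrm{err}_2$ for the set of all tuples formed from $n-1$ sample points.*

Jiang and Arias-Castro [14] prove consistency of K-medoids. BanditPAM [21] has guarantees relative to the in-sample PAM solution. Parts (b) and (c) are finite-sample bounds for unbounded dissimilarities. They use the familiar sample compression [17] and leave-one-out arguments.

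## 5 Conclusions

We have found the worst-case MME error of the standard estimator, with its leading constant, and the exact range of $\beta$ in which it is finite. For distances this estimator is asymptotically minimax, and a sample size logarithmic in $m$ suffices. We have not determined (i) the second-order term in Theorem 1(a), or (ii) how far the local optimum found by PAM can be from the exhaustive one in a compatible space.

## Appendix A. The Standard Estimator: Setup

We first reduce the error to lower deviations of single arms. Appendix B bounds those deviations. Appendices C, D and E prove Theorems 1, 2 and 3.

**Upper bounds.** Here $\beta<2$. Let arm 1 have the least mean, and divide all observations by $\mu_1$. The means become $\mu_i=1+\delta_i$, and $\mathrm{err}=\mathbb E\delta_{\hat\imath}$. With $A^2=\alpha\gamma^{\beta-2}+\max(k,0)\gamma^{-2}$, the rescaled standard deviations satisfy
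$$\sigma_i\le\min\{\rho(1+\delta_i),\ A(1+\delta_i)^{\beta/2}\}.\tag{1}$$

For $0<\eta\le1/2$, let $B_i=\{\hat\mu_i\le1+\eta\delta_i\}$. If arm $i$ is selected and $B_i$ fails, then $\hat\mu_1-1>\eta\delta_i$. Since $\mathbb E|\hat\mu_1-1|\le\rho/\sqrt n$, every set $I$ of arms satisfies
$$\mathbb E[\delta_{\hat\imath};\,\hat\imath\in I]\le\frac{\rho}{\eta\sqrt n}+\mathbb E\max_{i\in I}\delta_i\mathbf 1_{B_i}.\tag{2}$$
For every $a\ge0$,
$$\mathbb E\max_{i\in I}\delta_i\mathbf 1_{B_i}\le a+\sum_{i\in I:\ \delta_i>a}\delta_i\,\mathbb P(B_i).\tag{3}$$
Arms with $\sigma_i=0$ contribute nothing to the maximum. For the others, write $E_{ij}=\mu_i-\sigma_iZ_{ij}$, and let $\bar Z_i$ be the average over $j$. Then $B_i=\{\sigma_i\bar Z_i\ge(1-\eta)\delta_i\}$.

**Lower bounds.** Choose $\mu_0\ge\gamma$ with $\sigma(\mu_0)>0$, attaining $\rho$ if $\beta<2$. Rescale so that $\mu_0=1$. Then $\sigma$ is nondecreasing and $\sigma(\mu)\asymp\mu^{\beta/2}$ on $[1,\infty)$. If $\beta<2$, then $\sigma(1)=\rho$.

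## Appendix B. The One-Mean Case

The first lemma is the Fuk–Nagaev truncation argument [11], with the largest observation kept separate.

**Lemma 1.** *Let $Z,Z_1,\dots,Z_n$ be iid with mean $0$, variance $1$ and $\mathbb E|Z|^q\le\kappa$. For $0<\eta\le1/12$ there is $u_0=u_0(q,\kappa,\eta)$ such that:*

(i) *$\mathbb P(Z\ge L)\le(\kappa-1+\eta)L^{-q}$ for $L\ge u_0$.*

(ii) *If $t\sqrt n\ge u_0$, then*
$$\mathbb P\big(\bar Z\ge t,\ \max_jZ_j<(1-\eta)nt\big)\le2e^{-(1-2\eta)nt^2/2}+\eta\,n^{1-q}t^{-q}.$$

*Consequently,*

(iii) *$\mathbb P(\bar Z\ge t)\le C(e^{-nt^2/4}+n^{1-q}t^{-q})$ for all $t>0$.*

*Proof.* (i) We have $\mathbb E[Z^2;|Z|<L]\ge1-\kappa L^{2-q}$. By Jensen's inequality, $\mathbb E[|Z|^q;|Z|<L]\ge1-\eta$ for large $L$. Hence $\mathbb E[|Z|^q;|Z|\ge L]\le\kappa-1+\eta$.

(ii) Put $x=nt$, $u=t\sqrt n$ and $w=nx^{-q}\le u^{-q}$. On the stated event, if some $Z_j$ exceeds $\eta x$, the other terms sum to at least $\eta x$. By independence and the Markov and Chebyshev inequalities, this has probability at most $\kappa\eta^{-q-2}w/u^2$.

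Otherwise $\sum_jY_j\ge x$, where $Y_j=\min(Z_j,\eta x)$. The quadratic $1+v+e^\eta v^2/2$ is everywhere positive, and it dominates $e^v$ for $v\le\eta$. Since $\mathbb EY_j\le0$ and $\mathbb EY_j^2\le1$, for $\lambda>0$ we get
$$\mathbb Ee^{\lambda Y_j}\le1+e^\eta\lambda^2/2+\kappa(\lambda/\eta)^qe^{\lambda\eta x}.$$
Take $\lambda=h/x$ with $h=\min\{u^2,6\log(1/w)\}$. Then
$$\mathbb P\Big(\sum_jY_j\ge x\Big)\le\exp\Big(-h+\frac{e^\eta h^2}{2u^2}+\kappa\eta^{-q}wh^qe^{\eta h}\Big).$$
The last term in the exponent is at most $\kappa\eta^{-q}w^{1/2}(6\log(1/w))^q$, which is below $\log2$ for large $u$. As $e^\eta\le1+2\eta$, the probability is at most
$$2e^{-(1/2-\eta)h}\le2e^{-(1/2-\eta)u^2}+2w^{5/2}.$$
For large $u$ we have $\kappa\eta^{-q-2}w/u^2+2w^{5/2}\le\eta w$, which proves (ii).

(iii) Use (ii) with $\eta=1/12$, and add $n\mathbb P(Z\ge(1-\eta)nt)\le Cn^{1-q}t^{-q}$. Enlarging $C$ covers $t\sqrt n<u_0$. ∎

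**Lemma 2 (after Bennett [4]).** *Let $\hat\mu$ be the mean of $n$ independent copies of $E\ge0$, where $\mathbb EE=\mu>0$ and $\operatorname{Var}E\le v\mu^2$ with $v>0$. For $0<x<1$:*

(i) *$\mathbb P(\hat\mu\le(1-x)\mu)\le(1+x/v)^{-nx/2}\le e^{-nx^2/(2(v+x))}$.*

(ii) *If $v\le1$, then $\mathbb P(\hat\mu\le x\mu)\le(2v^{1-x})^n$.*

*Proof.* For $y\le1$ and $\lambda\ge0$, we have $e^{\lambda y}\le1+\lambda y+(e^\lambda-1-\lambda)y^2$. So $Y=1-E/\mu$ satisfies $\mathbb Ee^{\lambda Y}\le1+v(e^\lambda-1-\lambda)$.

Chernoff's bound with $e^\lambda=1+x/v$ gives $\exp\{-n[(v+x)\log(1+x/v)-x]\}$. Now (i) follows from $\log(1+u)\ge2u/(2+u)$. Chernoff's bound at level $1-x$ with $e^\lambda=1/v$ gives (ii). ∎

## Appendix C. The $m$-Mean Case: Proof of Theorem 1

Write $q'=q/(q-1)$, $c_q=(q')^{1-q}$ and
$$s=\Big(\frac m{n^{q-1}}\Big)^{1/q},\quad g=\rho\sqrt{\frac{2\log m}n},\quad b=\rho(\kappa-1)^{1/q}s,\quad\Psi=(g^q+c_qb^q)^{1/q}.$$
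Part (a) says that $W_q\sim\Psi$. In its regime, $n\to\infty$, $\log m=O(\log n)$ and $\Psi\to0$. Both $n^{-1/2}$ and $s^q$ are $o(\Psi)$.

### C.1 Upper Bound for All $m$ and $n$

Let $\omega=2/(2-\beta)$, which lies in $[1,q]$. Put $\phi(h)=h+h^\omega$ and $h_i=\delta_i/(2A(1+\delta_i)^{\beta/2})$. By (1), and by considering $\delta_i\le1$ and $\delta_i>1$ separately,
$$B_i\subset\{\bar Z_i\ge h_i\},\qquad\delta_i\le C\phi(h_i).\tag{4}$$

Take $\eta=1/2$ and $h_0=2\sqrt q\,r$. Arms with $h_i\le h_0$ have $\delta_i\le C\phi(r)$.

Since $nh_0^2\ge4q\log m\ge2q$, the function $h^qe^{-nh^2/4}$ decreases for $h\ge h_0$ and is at most $h_0^q/m$ there. So for $h_i>h_0$, Lemma 1(iii) gives $\mathbb P(B_i)\le C(r/h_i)^q/m$. As $\phi(h)/h^q$ is nonincreasing, $\delta_i\mathbb P(B_i)\le C\phi(r)/m$. Now (2) and (3) give $W_q\le C\phi(r)$.

### C.2 Upper Bound with the Exact Constant

The next lemma explains why the two sources of error combine in an $\ell_q$ norm.

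**Lemma 3.** *If $Y_1,\dots,Y_n\ge0$ are iid, $n\ge2$ and $a\ge0$, then*
$$\mathbb E\max(a,Y_1,\dots,Y_n)\le\Big(a^q+c_q\frac{n^q}{(n-1)^{q-1}}\mathbb EY_1^q\Big)^{1/q}.$$

*Proof.* Let $y$ be the nonincreasing quantile function of $Y_1$. Put $\tau=\mathbb P(Y_1>a)$ and $x=e^{-(n-1)\tau}$. The left side equals
$$a(1-\tau)^n+\int_0^\tau y(u)\,n(1-u)^{n-1}\,du.$$
By $1-u\le e^{-u}$ and Hölder's inequality, this is at most
$$ax+\frac{n\|Y_1\|_q}{(q'(n-1))^{1/q'}}\,(1-x^{q'})^{1/q'}.$$
Apply Hölder's inequality in $\mathbb R^2$. ∎

Fix $\eta\le1/12$ and work in the regime of (a). All estimates below are uniform over $\mathcal M_q$.

*Arms with $\delta_i>\eta$.* Here $h_i\ge c_\eta>0$, so
$$e^{-nh_i^2/4}\le C(nh_i^2)^{1-q}\le C_\eta n^{1-q}h_i^{-q}.$$
By (4) and Lemma 1(iii), the sum of $\delta_i\mathbb P(B_i)$ over these arms is at most $C_\eta s^q=o(\Psi)$.

*Arms with $\delta_i\le\eta$.* Put
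$$\rho_\eta=\rho\,\frac{1+\eta}{1-\eta},\qquad t_i=\frac{\delta_i}{\rho_\eta},\qquad a=\rho_\eta\sqrt{\frac{2\log m}{(1-3\eta)n}},\qquad I=\{i:a<\delta_i\le\eta\}.$$
For $i\in I$, (1) gives $B_i\subset\{\bar Z_i\ge t_i\}$. Also $t_i\sqrt n\ge\sqrt{2\log m}$, so Lemma 1 applies for large $m$. Define
$$Y_j=\max_{i\in I}\delta_i\mathbf 1\{Z_{ij}\ge(1-\eta)nt_i\},\qquad B_i'=\{\bar Z_i\ge t_i,\ \max_jZ_{ij}<(1-\eta)nt_i\},$$
where an empty maximum is zero. Then
$$\max_{\delta_i\le\eta}\delta_i\mathbf 1_{B_i}\le\max(a,Y_1,\dots,Y_n)+\max_{i\in I}\delta_i\mathbf 1_{B_i'}.\tag{5}$$

The $Y_j$ are iid, whatever the dependence between the arms. Bounding the maximum by a sum and using Lemma 1(i),
$$n\,\mathbb EY_1^q\le(\kappa-1+\eta)\big(\rho_\eta s/(1-\eta)\big)^q .$$
By Lemma 3, the first term on the right of (5) has expectation at most $(1+C\eta+o(1))\Psi$.

For large $m$, the function $\delta^q\exp\{-(1-2\eta)n\delta^2/(2\rho_\eta^2)\}$ decreases for $\delta\ge a$. By Jensen's inequality and Lemma 1(ii), the second term has expectation at most
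$$\Big(\sum_{i\in I}\delta_i^q\,\mathbb P(B_i')\Big)^{1/q}\le\big(2a^qm^{-\eta/(1-3\eta)}+\eta\rho_\eta^qs^q\big)^{1/q}\le(C\eta^{1/q}+o(1))\Psi .$$
Insert these bounds in (2) and let $\eta\downarrow0$. This gives $\limsup W_q/\Psi\le1$.

### C.3 Laws with One Distant Atom

For $L\ge1$ and small $pL^2$, let $Q(L,p)$ put mass $p$ at $L$ and mass $(1-p)/2$ at each of $-z_0\pm z_1$, where
$$z_0=\frac{pL}{1-p},\qquad z_1=\Big(\frac{1-pL^2}{1-p}-z_0^2\Big)^{1/2}.$$
This law has mean $0$ and variance $1$. As $pL^2\to0$,
$$z_0\to0,\qquad z_1\to1,\qquad\mathbb E|Z|^q=pL^q+1+o(1).\tag{6}$$
We call an observation with $Z=L$ a *jump*. A *sign arm* is an arm whose $Z$ is uniform on $\{-1,1\}$.

In the constructions below, the arms are independent and arm 1 is a sign arm with mean 1.

### C.4 Lower Bound with the Exact Constant

Passing to a subsequence, assume $g/\Psi\to a_*\in[0,1]$. Then $b^q/\Psi^q\to\Gamma:=(1-a_*^q)/c_q$.

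If $a_*<1$, fix levels $y_1>\dots>y_\ell>a_*$ and intensities $\lambda_l>0$ with $H:=\sum_l\lambda_ly_l^q<\Gamma$. Take $\eta>0$ so small that $(1+\eta)^qH<(1-\eta)\Gamma$. If $a_*=1$, take $\ell=0$ and any $\eta\in(0,1)$.

*The instance.* For $1\le l\le\ell$, group $l$ has $m_l=\lfloor(1-\eta)m\lambda_ly_l^q/H\rfloor$ arms. Each has gap $y_l\Psi$, standard deviation $\varsigma_l=\sigma(1+y_l\Psi)\to\rho$, and $Z\sim Q(L_l,p_l)$, where
$$p_l=\frac{\lambda_l}{nm_l},\qquad L_l=\frac{(1+\eta)ny_l\Psi}{\varsigma_l}.$$
We have $L_l\to\infty$ and
$$p_lL_l^q\to(\kappa-1)\frac{(1+\eta)^qH}{(1-\eta)\Gamma}<\kappa-1.$$
Thus $p_lL_l^2\to0$, and by (6) the $q$-th moments are eventually below $\kappa$.

Group 0 consists of the remaining arms other than arm 1, at least $\eta m-1$ in number. They are sign arms with gap $(1-\eta)g$.

*The sample means.* Generate every $Z_{ij}$ from a fair sign $\zeta_{ij}$ and, in groups $l\ge1$, an independent jump indicator. The numbers of jumps in the groups converge to independent Poisson variables with means $\lambda_l$. The probability that some arm jumps twice is $O(1/m)$.

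In group $l\ge1$ we have $z_0=O(\Psi/m)$, and $1/n=o(\Psi)$. So, uniformly over its arms with $N_i\le1$ jumps,
$$\frac{\hat\mu_i-1}{\Psi}=y_l-(1+\eta)y_lN_i-(\rho+o(1))\frac{\bar\zeta_i}{\Psi}+o(1).$$

We need three facts about the signs.

- Hoeffding's inequality gives $\rho\max_i\bar\zeta_i\le(1+o_P(1))g$.
- The de Moivre–Laplace estimate [10, Ch. VII] gives $\mathbb P(\sqrt n\,\bar\zeta_i\ge u)=e^{-(1+o(1))u^2/2}$ when $u\to\infty$ and $u=o(n^{1/6})$. By independence, the maximum of $\rho\bar\zeta_i$ over group 0 is $(1+o_P(1))g$.
- The arms that jump number $O_P(1)$ and are independent of the signs. For them, and for arm 1, $\bar\zeta_i=O_P(n^{-1/2})=o_P(\Psi)$.

Up to $o_P(1)$, the values of $(\hat\mu_i-1)/\Psi$ are therefore as follows.

| Arm | Value |
|---|---|
| arm 1 | $0$ |
| lowest arm of group 0 | $-\eta a_*$ |
| group $l\ge1$, no jump | at least $y_l-a_*>0$ |
| group $l\ge1$, one jump | $-\eta y_l$ |

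With probability tending to one, the estimator selects from the group of highest level that contains a jump. If there is no jump and $a_*>0$, it selects from group 0. Put $u_0=0$ and $u_l=\lambda_1+\dots+\lambda_l$. Letting $\eta\downarrow0$ gives
$$\liminf\frac{W_q}{\Psi}\ge\sum_{l=1}^{\ell}y_l\,(e^{-u_{l-1}}-e^{-u_l})+a_*e^{-u_\ell}.\tag{7}$$

*Choice of levels.* If $a_*=1$, the right side is 1. Otherwise define $\tau\in(0,\infty]$ by $e^{-\tau}=a_*^{q-1}$, and put $y(u)=q'e^{-u/(q-1)}$. Then $y>a_*$ on $[0,\tau)$, and
$$\int_0^\tau y(u)^q\,du=\Gamma,\qquad\int_0^\tau y(u)e^{-u}\,du+a_*e^{-\tau}=(1-a_*^q)+a_*^q=1.$$
Choose $0<u_1<\dots<u_\ell<\tau$ and $y_l=y(u_l)$. Since $y$ is strictly decreasing, $H<\Gamma$. As the mesh tends to zero and $u_\ell\to\tau$, the right side of (7) tends to 1. This completes (a).

### C.5 The Remaining Lower Bounds

By (6), there is $\xi>0$ such that, for every $L\ge1$, the law $Q(L,\xi L^{-q})$ has $q$-th moment below $\kappa$ and is supported above $-2$. Give arms $2,\dots,m$ mean $\mu>1$ and this law, with $L=n(3+\mu/\sigma(\mu))$.

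An arm with a jump has $\bar Z_i>L/n-2$, so $\hat\mu_i<-\sigma(\mu)<\hat\mu_1$. There are $n(m-1)$ independent chances of a jump. Hence
$$W_q\ge c(\mu-1)\min\big\{1,\ s^q(3+\mu/\sigma(\mu))^{-q}\big\}.\tag{8}$$
If $\beta>2-2/q$, the right side tends to infinity with $\mu$. This proves (c).

Now let $\beta\le2-2/q$, and suppose $W_q/\phi(r)\to0$ along some sequence of pairs $(m,n)$. A subsequence falls into one of three cases, and each gives a contradiction.

1. *$s$ is bounded away from zero.* Put $\bar s=\max(1,s)$ and $\mu=2\bar s^{\,\omega}$. Then $3+\mu/\sigma(\mu)\le C\bar s$, so (8) bounds $W_q/\bar s^{\,\omega}$ away from zero. Since $\log m=q\log s+(q-1)\log n$, we have $r\le C\bar s$, and hence $\phi(r)\le C\bar s^{\,\omega}$.
2. *$s\to0$ and $m\to\infty$.* Part (a) gives $W_q\sim\Psi\asymp\phi(r)$.
3. *$m$ is constant and $n\to\infty$.* Let arms $2,\dots,m$ be sign arms with gap $n^{-1/2}$. By the central limit theorem, $\mathbb P(\hat\mu_2<\hat\mu_1)$ has a positive limit. So $\sqrt n\,W_q$ is bounded away from zero, while $\phi(r)=O(n^{-1/2})$.

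This completes (b).

In every construction, arms with equal means have equal laws. These laws have finite support and standardized $q$-th moments strictly below $\kappa$, and we used only strict inequalities between sample means. Replace each $Z$ by $(Z+tU)/\sqrt{1+t^2}$, where $U$ is an independent standardized uniform variable. For $t>0$ small enough, depending on the instance and on $n$, the moment bounds and the strict inequalities persist. The distribution functions are now continuous, which proves the last assertion of Theorem 1. ∎

## Appendix D. Nonnegative Arms: Proof of Theorem 2

### D.1 Upper Bounds

Assume $(2-\beta)n\ge1$.

*Large means.* Apply Lemma 2(ii) with $v=A^2\mu_i^{\beta-2}$ and $x=\mu_i^{-1/2}$. Since $v^{-x}$ stays bounded as $\mu_i\to\infty$, there are constants $M_0\ge4$ and $C_0$ such that
$$\mathbb P(\hat\mu_i\le\sqrt{\mu_i})\le(C_0\mu_i^{\beta-2})^n\qquad\text{for }\mu_i\ge M_0.$$
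If such an arm is selected and $\hat\mu_i>\sqrt{\mu_i}$, then $\hat\mu_1>\sqrt{\mu_i}\ge2$. In that case $\delta_i\le\hat\mu_1^2\le4(\hat\mu_1-1)^2$.

Set $M=\max\{M_0,(eC_0m^{1/n})^{1/(2-\beta)}\}$. As $\mu^{1-(2-\beta)n}$ is nonincreasing,
$$\mathbb E[\delta_{\hat\imath};\,\mu_{\hat\imath}>M]\le\frac{4\rho^2}n+mM(C_0M^{\beta-2})^n\le\frac{4\rho^2}n+Me^{-n}.\tag{9}$$
Thus $W_+\le2M+4\rho^2$. This is the upper bound in (b) for $\log m>n$.

*Bounded means.* If $\log m\le n$, then $M\le C$ and (9) is $O(1/n)$. For the arms with $\mu_i\le M$ we use (2) and (3). Lemma 2(i) with $v=\rho^2$ gives
$$\mathbb P(B_i)\le\exp\Big(-\frac{nx_i^2}{2(\rho^2+x_i)}\Big),\qquad x_i=\frac{(1-\eta)\delta_i}{1+\delta_i}.$$
With $\eta=1/2$, this is at most $e^{-cn\delta_i^2}$. For $a=C\sqrt{\log m/n}$ with $C$ large, the sum in (3) is at most $a$. This finishes the upper bound in (b).

For (a), fix a small $\eta$. Arms with $\delta_i>\eta$ and $\mu_i\le M$ contribute at most $mMe^{-c_\eta n}=o(n^{-1/2})$. Arms with $\delta_i\le\eta$ satisfy
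$$\mathbb P(B_i)\le e^{-n\delta_i^2/(2\tilde\rho^2)},\qquad\tilde\rho=\sqrt{\rho^2+\eta}\ \frac{1+\eta}{1-\eta}.$$
With $a=(1+\eta)\tilde\rho\sqrt{2\log m/n}$, their sum in (3) is at most $am^{1-(1+\eta)^2}=o(a)$. Let $\eta\downarrow0$.

### D.2 Lower Bounds for Every Estimator

We take the arms independent and place the best arm at a uniformly random index $J$. The resulting average error of an estimator is at most its worst-case error.

*Large gaps.* Let arm $J$ be the constant 1. For $\mu>1$, let every other arm equal 1 with probability $p=c_1\min(1,\mu^{\beta-2})$, and $1+(\mu-1)/(1-p)$ otherwise. Its mean is $\mu$. For a small constant $c_1\le1/2$, its variance is at most $2p\mu^2\le\sigma^2(\mu)$.

Given the data, $J$ is uniform on the arms whose observations all equal 1. If there are at least two such arms, any estimator errs with probability at least $1/2$. Hence
$$W_+^*\ge\tfrac12(\mu-1)\big(1-(1-p^n)^{m-1}\big)\ge c(\mu-1)\min(1,mp^n).$$
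If $(2-\beta)n<1$, let $\mu\to\infty$ to obtain (c).

Otherwise take $\mu=(c_1m^{1/n})^{1/(2-\beta)}$. For a suitable constant $C_1\ge1$, the condition $\log m\ge C_1n$ gives $\mu\ge2$ and $mp^n=1$. This proves the lower bound in (b) in that range.

*Small gaps.* Fix $0<\rho_1<\rho$. Let $G_\delta$ be the law on $\{0,1+\rho_1^2\}$ with mean $1+\delta$. Its variance at $\delta=0$ is $\rho_1^2$, so it is admissible for all small $\delta\ge0$.

Let $P_j$ be the law of the data when arm $j$ has law $G_0$ and the others have law $G_\delta$. Let $P_0$ be the law when all arms have law $G_\delta$. Taylor expansion shows that $\chi^2(G_0\|G_\delta)=O(\delta^2)$. It also shows that, under $G_0$, the variable $\log(dG_0/dG_\delta)$ has mean $(1+o(1))\delta^2/(2\rho_1^2)$ and variance $O(\delta^2)$.

For (b), take $\rho_1=\rho/2$. Two applications of the Cauchy–Schwarz inequality give
$$\frac1m\sum_jP_j(\hat\imath=j)\le\frac1m\sum_j\sqrt{(1+C\delta^2)^nP_0(\hat\imath=j)}\le\sqrt{\frac{(1+C\delta^2)^n}{m}}.$$
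When $\log m\le C_1n$, choose $\delta=c\sqrt{\log m/n}$ with $c$ small. The right side is then at most $m^{-1/4}$, so $W_+^*\ge(1-2^{-1/4})\delta$. Both expressions in (b) have order one when $n\le\log m\le C_1n$, so (b) is proved.

For (a), take $\delta=(1-\eta)\rho_1\sqrt{2\log m/n}$. Under $P_j$, the variable $\log(dP_j/dP_0)$ has mean $((1-\eta)^2+o(1))\log m$ and variance $O(\log m)$. By Chebyshev's inequality,
$$P_j(\hat\imath=j)\le m^{1-\eta}P_0(\hat\imath=j)+o(1),$$
uniformly in $j$ and in the estimator. Averaging over $j$ gives $W_+^*\ge(1-o(1))\delta$. Let $\eta\downarrow0$ and $\rho_1\uparrow\rho$. ∎

## Appendix E. Medoid Error Analysis: Proof of Theorem 3

(a) Given $S$, the distances form an instance in $\mathcal M_+$. Hence $\mathbb E[\mathrm{Ecc}(\hat{\hat\nu})\mid S]\le(1+W_+)\mathrm{Ecc}(\hat\nu)$. Take expectations.

(b) Write $R=(X_1,\dots,X_n)$, $N=n-K$ and $x=C'\sqrt{K\log n/n}$. Choose $C'$ large, and then $C$ large. The hypothesis $\lambda_n\le1$ then ensures that $N\ge n/2$, that $x+(K+1)/n\le\lambda_n/2$, and that
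$$\frac{Nx^2}{2(A^2+x)}\ge\max\Big\{\frac1{2-\beta},\ (K+1)\log n\Big\}.\tag{10}$$

Fix a $K$-tuple of indices and condition on the corresponding tuple $\bar x$ of sample points. Write $\mathrm{Ecc}(\bar x)=\gamma z$ with $z\ge1$. Let $\hat\mu$ be the average distance from $\bar x$ to $N$ sample points with other indices. Then $\widehat{\mathrm{Ecc}}(\bar x,R)\ge(N/n)\hat\mu$. Lemma 2(i) with $v=A^2z^{\beta-2}$ gives
$$\mathbb E\Big[\Big((1-x)\tfrac Nn\,\mathrm{Ecc}(\bar x)-\widehat{\mathrm{Ecc}}(\bar x,R)\Big)_+\ \Big|\ \bar x\Big]\le\gamma f(z),$$
where $f(z)=z\,(1+xz^{2-\beta}/A^2)^{-Nx/2}$. By (10), for $z\ge1$,
$$\frac{d\log f}{d\log z}\le1-(2-\beta)\frac{Nx^2}{2(A^2+x)}\le0,\qquad f(1)\le n^{-K-1}.$$
Summing over the $n^K$ index tuples, we get
$$(1-x)\tfrac Nn\,\mathbb E\,\mathrm{Ecc}(\hat x)\le\mathbb E\,\widehat{\mathrm{Ecc}}(\hat x,R)+\gamma/n.$$
Since $\gamma\le\mathrm{Ecc}(\hat x)$, it follows that $(1-\lambda_n/2)\,\mathbb E\,\mathrm{Ecc}(\hat x)\le\mathbb E\,\widehat{\mathrm{Ecc}}(\hat x,R)$. Finally, $(1-\lambda_n/2)^{-1}\le1+\lambda_n$.

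(c) Let $\hat\nu$ minimize $\mathrm{Ecc}$ over $R^K$. Let $\hat\nu^{(j)}$ minimize it over the tuples that avoid index $j$. In both cases, break ties by the lexicographic order of index tuples.

If $\hat\nu$ uses index $j$, then $\Delta(X_j,\hat\nu)=0$. Otherwise $\hat\nu=\hat\nu^{(j)}$. In either case $\Delta(X_j,\hat\nu)\le\Delta(X_j,\hat\nu^{(j)})$. As $X_j$ is independent of $\hat\nu^{(j)}$,
$$\mathbb E\,\widehat{\mathrm{Ecc}}(\hat{\hat\nu},R)\le\mathbb E\,\widehat{\mathrm{Ecc}}(\hat\nu,R)\le\frac1n\sum_j\mathbb E\,\mathrm{Ecc}(\hat\nu^{(j)})=(1+\mathrm{err}_2')\inf\mathrm{Ecc}.$$
Combine this with (b). ∎
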